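# A Short Proof That the Binary Maximizer of a Rank-Deficient Quadratic Form Can Be Computed Efficiently

Claude

*Autonomous unpublished manuscript*

***Abstract*—Karystinos and Liavas showed that, for an $N\times D$ real matrix $\mathbf V$ with $D$ fixed, a binary maximizer of $\mathbf x^T\mathbf V\mathbf V^T\mathbf x$ lies among at most $\sum_{d=0}^{D-1}\binom{N-1}{d}$ candidates, which a parallel and rank-scalable algorithm constructs in $\mathcal O(N^D)$ arithmetic operations. We give a short, self-contained proof. An explicit formula assigns one candidate to each linearly independent set of rows that contains the first row. A maximizer is found among these candidates by examining the shortest point of one polyhedron. The size bound, running time, parallelizability, and scalability are read off the formula, with no general-position assumption. When every $D$ rows are independent, we also show that the size bound is attained and that the candidates are exactly the sign patterns of the column space, up to negation.**

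***Index Terms*—Binary sequences, hyperplane arrangements, lexicographic perturbation, low-rank optimization, quadratic forms.**

## I. Introduction

Spreading-code design, noncoherent detection, and $L_1$-norm principal component analysis all call for a binary vector that maximizes a positive semidefinite quadratic form. The problem is NP-hard in general, but becomes tractable when the rank $D$ is fixed and only the length $N$ grows. Indeed, a maximizer is the sign pattern of a vector in a $D$-dimensional subspace, and such patterns correspond to the cells of a hyperplane arrangement. This reduction takes a few lines. The work lies in counting and listing the patterns.

One line of research delegates that work to computational geometry [2], [3]. The cells are then listed by incremental construction [4], by reverse search with linear programming [5], [6], or by recursion [7]. The recent treatment in [8] also quotes both the cell count and the enumeration algorithm.

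Karystinos and Liavas [1] instead compute each candidate independently from a few rows of the matrix. Their proof uses spherical coordinates, five identities for the boundary of the coordinate domain, and a recursion from rank $D$ to rank $D-2$. It is carried out for distinct intersections, with a brief prescription for coincident ones. The extension to roots of unity in [9] keeps this structure and assumes general position. The shortest direct argument known to us is that of [10, Sec. II-D], which tries all $2^{D-1}$ sign choices along each line of the arrangement. It too assumes general position. It takes the cell count and the existence of a bounding line from [1], [11], and it lists $2^{D-1}\binom{N}{D-1}$ vectors, counting repetitions.

Here we prove the theorem of [1] from a single formula, (7) below. The proof needs no spherical coordinates, no induction on rank or length, no facts about arrangements, and no separate treatment of degenerate matrices. Its tools are Gaussian elimination, the triangle inequality, and the existence of a shortest point in a nonempty closed set.

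The ingredients have precedents. Labeling a cell by the hyperplanes through an extremal point is classical. It underlies [1] and sample compression for arrangements [12], and nearest points are used to count cells in [13]. Deleting a row to decide its own sign appears in [1, eq. (26)]. Our version of that step rests on the relation between extreme and violated constraints used by Gärtner and Welzl [14]. Breaking ties by powers of a small parameter goes back to Charnes [15]; see also [16]. Our contribution is to combine these ideas so that one minimization gives correctness for every matrix, with the sharp size bound and the scalability built into the indexing.

Section II states the theorem, and Section III proves it, with two propositions verified in the appendices. Section IV works through a degenerate example, and Section V concludes.

*Notation:* The $n$th row of $\mathbf V$ is $\mathbf v_n^T$. The submatrix with rows $I$ and columns $K$ is $\mathbf V_{I,K}$, and a colon stands for all indices. We write $I-n$ for $I\setminus\{n\}$ and $\|\cdot\|$ for the Euclidean norm. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}(0)=-1$.

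## II. Problem Statement

As in [1], the form is given by a factor $\mathbf V\in\mathbb R^{N\times D}$, $1\le D\le N$, and the problem is

$$\max_{\mathbf x\in\{\pm1\}^N}\mathbf x^T\mathbf V\mathbf V^T\mathbf x=\max_{\mathbf x\in\{\pm1\}^N}\|\mathbf V^T\mathbf x\|^2. \tag{1}$$

The case $\mathbf V=\mathbf 0$ is trivial. Otherwise, deleting zero columns and reordering rows ensures that $V_{1,1}\ne0$. Since $\mathbf x$ and $-\mathbf x$ have the same value, we may require $x_1=1$. Complexity is measured in exact arithmetic operations and comparisons, with $D$ fixed. Put

$$M\triangleq\sum_{d=0}^{D-1}\binom{N-1}{d}=\mathcal O(N^{D-1}). \tag{2}$$

*Theorem 1:* For every $\mathbf V\in\mathbb R^{N\times D}$ with $D\le N$ and $V_{1,1}\neq0$, the set $\mathcal X(\mathbf V)\subseteq\{\pm1\}^N$ defined in (8) has the following properties.

a) It has at most $M$ elements. It contains $\operatorname{sgn}(\mathbf V\mathbf u)$ whenever $\mathbf v_1^T\mathbf u>0$, and it contains a maximizer of (1).

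b) If every $D$ rows of $\mathbf V$ are linearly independent, then it has exactly $M$ elements. These are the vectors $\operatorname{sgn}(\mathbf V\mathbf u)$ for which $\mathbf v_1^T\mathbf u>0$ and $\mathbf V\mathbf u$ has no zero entry.

c) It is constructed by $M$ independent tasks of cost $\mathcal O(N)$ each. Thus (1) is solved with $\mathcal O(N^D)$ operations and $\mathcal O(N)$ memory per processor.

d) For $1\le d<D$, we have $\mathcal X(\mathbf V_{:,1:d})\subseteq\mathcal X(\mathbf V_{:,1:d+1})$, and no candidate has to be recomputed when a column is added.

The hypothesis in b) is the case of distinct intersections, to which the exact count in [1] is restricted [1, footnote 9].

## III. Maximization Through Independent Sets of Rows

### A. Theoretic Developments

We begin with the standard bit-flipping observation (see, e.g., [17]). Take a maximizer $\mathbf x$ with $x_1=1$ and with $x_n=-1$ whenever $\mathbf v_n=\mathbf 0$, and let $\mathbf u=\mathbf V^T\mathbf x$. Flipping $x_n$ cannot help, so $\|\mathbf u-2x_n\mathbf v_n\|^2\le\|\mathbf u\|^2$. That is, $x_n\mathbf v_n^T\mathbf u\ge\|\mathbf v_n\|^2$ for all $n$. Hence

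$$\mathbf x=\operatorname{sgn}(\mathbf V\mathbf u),\qquad \mathbf v_1^T\mathbf u>0. \tag{3}$$

It therefore suffices to list all vectors of the form (3).

*The candidates.* Call $I\subseteq\{1,\dots,N\}$ *admissible* if $1\in I$ and the rows indexed by $I$ are linearly independent. Such a set has at most $D-1$ elements besides $1$, so there are at most $M$ admissible sets.

For a small $\varepsilon>0$, define the residuals

$$r_n(\mathbf c)\triangleq\mathbf v_n^T\mathbf c-\varepsilon^{n-1},\qquad \mathbf c\in\mathbb R^D,\quad n=1,\dots,N, \tag{4}$$

and, for admissible $I$, consider the linear system

$$r_i(\mathbf c)=0,\qquad i\in I. \tag{5}$$

Let $K$ index the pivot columns of $\mathbf V_{I,:}$, that is, the columns outside the span of those to their left. Then $\mathbf V_{I,K}$ is square and invertible, so (5) has exactly one solution $\mathbf c_I$ that vanishes outside $K$. It is the usual output of Gaussian elimination, with the free variables set to zero. For $n\notin I$,

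$$r_n(\mathbf c_I)=\sum_{i\in I}a_i\varepsilon^{i-1}-\varepsilon^{n-1},\qquad (a_i)_{i\in I}=\mathbf V_{n,K}\mathbf V_{I,K}^{-1}. \tag{6}$$

This polynomial in $\varepsilon$ is nonzero, because nothing cancels its last term. Let $s_n(I)$ be the sign of its lowest-order nonzero coefficient. There are finitely many such polynomials, so we may take $\varepsilon$ small enough that *every residual (6) is nonzero and has sign $s_n(I)$*. Define

$$x_n(I)\triangleq\begin{cases}1,&n=1,\\ s_n(I),&n\notin I,\\ -s_n(I-n),&n\in I,\ n\ne1,\end{cases} \tag{7}$$

and

$$\mathcal X(\mathbf V)\triangleq\{\mathbf x(I): I\text{ admissible}\}. \tag{8}$$

These vectors do not depend on $\varepsilon$.

From now on, "shorter" and "shortest" refer to the norm

$$\|\mathbf c\|_\varepsilon\triangleq\sum_{k=1}^D\varepsilon^{-k}|c_k|.$$

This norm penalizes later coordinates heavily, and so it selects the solution that elimination finds. Appendix A verifies this.

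*Proposition 1:* For all sufficiently small $\varepsilon>0$ and every admissible $I$, the point $\mathbf c_I$ is the unique shortest solution of (5). □

For $n\in I$, $n\ne1$, the point $\mathbf c_I$ also solves the system for $I-n$. It differs from $\mathbf c_{I-n}$, whose $n$th residual is nonzero. Consequently,

$$\|\mathbf c_{I-n}\|_\varepsilon<\|\mathbf c_I\|_\varepsilon. \tag{9}$$

*Every sign pattern is a candidate.* Let $\mathbf x$ and $\mathbf u$ satisfy (3), with $\mathbf u$ scaled so that $\mathbf v_1^T\mathbf u=1$. For small $\varepsilon$, the polyhedron

$$P\triangleq\{\mathbf c:\ r_1(\mathbf c)=0,\ \ x_nr_n(\mathbf c)\ge0\ \text{ for } n=2,\dots,N\} \tag{10}$$

contains $\mathbf u$. Fix such an $\varepsilon$, small enough also for the statements above, and let $\mathbf p$ be a shortest point of $P$. Call the $n$th constraint *tight* if $r_n(\mathbf p)=0$. Then

$$\text{every point shorter than }\mathbf p\text{ violates a tight constraint.} \tag{11}$$

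Otherwise, a small step from $\mathbf p$ toward that point would stay in $P$ and, by the triangle inequality, decrease the norm.

Let $I$ be a maximal admissible set of tight indices. Each tight row is a linear combination of the rows in $I$, so its residual is constant on the solutions of (5). These solutions include $\mathbf p$ and $\mathbf c_I$, so all tight residuals vanish at $\mathbf c_I$. Since the residuals (6) are nonzero, $I$ is the whole set of tight indices. Moreover, $\mathbf c_I$ is not shorter than $\mathbf p$, by (11). Proposition 1 gives $\mathbf p=\mathbf c_I$. We can now read off $\mathbf x$.

i) If $n\notin I$, then $x_n=s_n(I)$, because $\mathbf c_I\in P$.

ii) If $n\in I$ and $n\neq1$, then $\mathbf c_{I-n}$ violates a tight constraint, by (9) and (11). It satisfies those in $I-n$, so it violates the $n$th. Thus $x_n=-s_n(I-n)$.

Hence $\mathbf x=\mathbf x(I)$, which proves Theorem 1a).

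This is all the theory that solving (1) requires. The exact count uses one more statement, proved in Appendix B.

*Proposition 2:* Distinct admissible sets give distinct candidates. If every $D$ rows of $\mathbf V$ are linearly independent, then every candidate equals $\operatorname{sgn}(\mathbf V\mathbf u)$ for some $\mathbf u$ such that $\mathbf V\mathbf u$ has no zero entry. □

When every $D$ rows are independent, all $M$ sets with $1\in I$ and $|I|\le D$ are admissible. Proposition 2 and part a) then give Theorem 1b).

### B. Algorithmic Developments

Table I transcribes (6) and (7). It uses only coefficients, so no numerical value of $\varepsilon$ is ever chosen.

**TABLE I. Construction of $\mathcal X(\mathbf V)$**

```
for each I ⊆ {1,...,N} with 1 ∈ I and |I| ≤ D, independently:
    if the rows of V(I,:) are linearly independent:
        x(1) = 1
        x(n) =  s(n, I)      for n ∉ I
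        x(n) = -s(n, I - n)  for n ∈ I, n ≠ 1
        output x

s(n, J):
    K = pivot columns of V(J,:)
    a(J) = V(n,K) * inverse(V(J,K));   a(n) = -1
    return the sign of a(j) for the least j ∈ J ∪ {n} with a(j) ≠ 0
```

The following properties prove Theorem 1c) and 1d).

*a) Computational Complexity:* The independence test and each call to `s` involve at most $D+1$ rows and cost $\mathcal O(D^3)=\mathcal O(1)$. Computing one candidate and its value in (1) therefore costs $\mathcal O(N)$. The total is $\mathcal O(MN)=\mathcal O(N^D)$.

*b) Memory Requirement:* The sets $I$ can be generated one at a time. Only $\mathbf V$, the current candidate, and the best candidate so far need to be kept, which takes $\mathcal O(N)$ memory.

*c) Parallelizability:* The task for $I$ reads only $\mathbf V$ and $I$. The tasks interact only when the largest value is selected.

*d) Scalability:* If $I$ is admissible for $\mathbf V_{:,1:d}$, then all $|I|$ of its pivots lie in the first $d$ columns. The same holds for each $I-n$ in (7). Appending columns therefore changes none of the polynomials (6) that define $\mathbf x(I)$. To pass from $d$ to $d+1$ columns, we keep the old candidates and add those of the admissible sets whose last pivot is column $d+1$.

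*Remark:* For degenerate $\mathbf V$, some candidates may correspond to no cell. They do not affect the maximization, and they can be removed within the same time bound. For fixed $D$, the feasibility of $N$ linear inequalities in $D$ variables is decidable in $\mathcal O(N)$ operations [18], and this applies to the system $x_n\mathbf v_n^T\mathbf u\ge1$ over the nonzero rows. Theorem 1 does not use this fact.

## IV. Numerical Example

Let $N=4$, $D=3$, and

$$\mathbf V=\begin{bmatrix}1&0&0\\1&1&0\\1&0&1\\0&1&-1\end{bmatrix}.$$

This matrix is degenerate, since $\mathbf v_4=\mathbf v_2-\mathbf v_3$. Table II lists its $M=7$ admissible sets in the order in which they appear as columns are added.

**TABLE II. Candidates for the Example**

| Last pivot | $I$ | $\mathbf c_I^T$ | $\mathbf x(I)^T$ | Value in (1) |
|---|---|---|---|---|
| 1 | $\{1\}$ | $(1,\ 0,\ 0)$ | $(+,+,+,-)$ | 13 |
| 2 | $\{1,2\}$ | $(1,\ \varepsilon-1,\ 0)$ | $(+,-,+,-)$ | 9 |
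| 2 | $\{1,4\}$ | $(1,\ \varepsilon^3,\ 0)$ | $(+,+,+,+)$ | 13 |
| 3 | $\{1,3\}$ | $(1,\ 0,\ \varepsilon^2-1)$ | $(+,+,-,+)$ | 9 |
| 3 | $\{1,2,3\}$ | $(1,\ \varepsilon-1,\ \varepsilon^2-1)$ | $(+,-,-,+)$ | 5 |
| 3 | $\{1,2,4\}$ | $(1,\ \varepsilon-1,\ \varepsilon-\varepsilon^3-1)$ | $(+,-,+,+)$ | 1 |
| 3 | $\{1,3,4\}$ | $(1,\ \varepsilon^2+\varepsilon^3-1,\ \varepsilon^2-1)$ | $(+,-,-,-)$ | 5 |

At $\varepsilon=0$, the last three points coincide and all their residuals vanish. Formula (7) still assigns them three different candidates. For instance, $r_4(\mathbf c_{\{1,2,3\}})=\varepsilon-\varepsilon^2-\varepsilon^3$ gives $x_4(\{1,2,3\})=1$. The candidate $(+,-,+,+)$ corresponds to no cell, as the remark allows. The only omitted vector with $x_1=1$ is $(+,+,-,-)$, which has value $1$, so the maximum is indeed $13$.

## V. Conclusion

We proved the theorem of Karystinos and Liavas by indexing the candidates with independent sets of rows. The tight constraints at the shortest point of the polyhedron (10) form such a set, and they determine the entire sign pattern. The binomial sum counts the possible sets, the running time is that of elimination on them, and rank-scalability holds because elimination uses the earliest available columns. General position is used only for the exact description in Theorem 1b).

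## Appendix A
## Proof of Proposition 1

The solution set of (5) is nonempty and closed, so it has a shortest point $\mathbf c$. Suppose that $c_k\neq0$ for some $k\notin K$, and write $\mathbf V_{I,k}=\sum_{j<k}b_j\mathbf V_{I,j}$. Adding $b_jc_k$ to $c_j$ for each $j<k$ and then setting $c_k$ to zero gives another solution. The norm decreases by at least

$$\varepsilon^{-k}|c_k|\Big(1-\sum_{j<k}|b_j|\varepsilon^{k-j}\Big).$$

The coefficients $b_j$ can be fixed in advance for each of the finitely many pairs $(I,k)$. For small $\varepsilon$ this decrease is therefore positive, a contradiction. Thus every shortest solution vanishes outside $K$ and equals $\mathbf c_I$. □

## Appendix B
## Proof of Proposition 2

Suppose that $\mathbf x(I)=\mathbf x(J)=\mathbf x$. Fix a small $\varepsilon$, and assume by symmetry that $\|\mathbf c_J\|_\varepsilon\le\|\mathbf c_I\|_\varepsilon$. For $n\in I\setminus\{1\}$, (5) and (7) give $x_nr_n(\mathbf c_J)\ge0>x_nr_n(\mathbf c_{I-n})$. Hence $t_n\triangleq-r_n(\mathbf c_J)/r_n(\mathbf c_{I-n})\ge0$. Form the convex combination

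$$\mathbf q=\frac{\mathbf c_J+\sum_nt_n\mathbf c_{I-n}}{1+\sum_nt_n},$$

with both sums over $I\setminus\{1\}$. The residuals are affine, so $r_1(\mathbf q)=0$. For $n\in I\setminus\{1\}$, the residual $r_n(\mathbf q)$ is a multiple of $r_n(\mathbf c_J)+t_nr_n(\mathbf c_{I-n})=0$. Thus $\mathbf q$ solves (5).

If some $t_n$ were positive, (9) would make $\mathbf q$ shorter than $\mathbf c_I$, contrary to Proposition 1. So $\mathbf q=\mathbf c_J$, and uniqueness in Proposition 1 gives $\mathbf c_J=\mathbf c_I$. The residuals at this point vanish exactly on $I$, and also exactly on $J$. Therefore $I=J$.

Now assume that every $D$ rows are independent, and let $\mathbf x=\mathbf x(I)$. The entries of $\mathbf c_I$ are polynomials in $\varepsilon$; let $\mathbf w$ be its value at $\varepsilon=0$. Letting $\varepsilon\downarrow0$ in $r_1(\mathbf c_I)=0$ and $x_nr_n(\mathbf c_I)\ge0$ yields $\mathbf v_1^T\mathbf w=1$ and $x_n\mathbf v_n^T\mathbf w\ge0$ for all $n$. Since $\mathbf w\ne\mathbf 0$, fewer than $D$ rows are orthogonal to $\mathbf w$. Those rows are independent, so some $\mathbf z$ satisfies $\mathbf v_n^T\mathbf z=x_n$ on all of them. For small $t>0$, the vector $\mathbf u=\mathbf w+t\mathbf z$ satisfies $x_n\mathbf v_n^T\mathbf u>0$ for every $n$. □
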